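# A SHORT PROOF OF THE MULTI-LEVEL REGRET TRADE-OFF FOR MULTI-ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main result of *Multi-Level Regret Minimization for Multi-Armed Bandits*: a family of phased elimination algorithms approximates the whole regret Pareto front. The proof rests on the observation that at most one objective after the first can have sublinear worst-case regret. Any number of objectives therefore reduces to two, for which one change of measure and one geometric sum suffice. We keep the original algorithms and parameter constraints. With $k$ arms and $n$ rounds, the approximation factor improves from $O(k\log(nk))$ to $O(\log(nk))$. The argument also avoids two intermediate bounds of the original proof that fail for three or more objectives.

## 1 Introduction

In a multi-level bandit, each pull returns rewards for $l$ objectives, and arms are ranked lexicographically by their means. An algorithm has one worst-case regret per objective, and these cannot all be small. The manuscript *Multi-Level Regret Minimization for Multi-Armed Bandits*, cited below as [M], characterizes the trade-off. Its main result [M, Proposition 3.8] says that an explicit family of algorithms is a complete set of $\lambda$-Pareto optimal algorithms for $\lambda=O(k\log(nk))$. That is, no member can be improved by a factor $\lambda$ on all objectives, and every point of the front is matched by some member up to that factor.

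The argument in [M] handles all the levels together. Its lower bound combines the minimax theorem for one objective, a reduction to hypothesis testing, and a triangular family of instances with an arm for each level. Its upper bound follows each arm through $l$ stages to obtain a gap-dependent estimate, which is then converted to a worst-case estimate. The two sides are matched through $l$ coupled inequalities.

Most of this can be dropped, because the worst-case regrets of every algorithm satisfy
$$\rho_i+\rho_j\ge 2n\qquad (2\le i<j\le l).$$
The reason is that an undetectably small change in the first objective can switch the optimal arm. No regret exceeds $2n$, so an objective whose target is of order $n$ needs no attention. Only the first objective and one other remain.

Our contributions are the following. (1) We derive all the lower bounds from one perturbation of an instance whose arms are tied. They imply Theorems 3.1 and 3.6 of [M]. (2) We prove Proposition 3.8 of [M], with $\lambda=O(\log(nk))$, by applying one gap-free estimate to two stages. (3) We show that Proposition 3.7 and Theorem 3.9 of [M], on which the original proof relies, are false for $l\ge3$. The only outside results we use are Pinsker's inequality and the subgaussian tail bound.

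### 1.1 Related Works

**MAB problems** Both of our tools are classical. Comparing a tied instance with a perturbed one through Pinsker's inequality is the method of Auer et al. [2002]. Lattimore [2015] applies that method to a different regret frontier, indexed by arms, and we follow him in taking the perturbation to be $4/n$ times the regret. Lemma 3.7 is the usual analysis of phased elimination [Auer and Ortner, 2010].

**Multi-objective MAB** The problem formulation, the algorithms and the main statement come from [M]. So does the idea of charging a lower objective for the exploration that the first one requires. Tekin and Turğay [2018] give an algorithm for two objectives, one of them dominant. Hüyük and Tekin [2019] point out that ties prevent identification of the lexicographic optimum. They also remark that their $\tilde O(n^{2/3})$ bound for "priority-based" regret does not carry over to the regret used here. The journal version [Hüyük and Tekin, 2021] adds an $\Omega(n^{2/3})$ lower bound. Xue et al. [2025] obtain $\tilde O(\sqrt{kn})$ regret on all objectives when the trade-off between objectives has a known constant bound, an assumption not made here. We do not know of an earlier statement of the inequality above or of the resulting reduction.

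## 2 Problem Settings

### 2.1 Notation and definitions

There are $n\ge1$ rounds, $k\ge2$ arms and $l\ge2$ objectives. Write $[k]=\{1,\dots,k\}$ and
$$L=\log(2n^2k)>1,\qquad B=65\sqrt{kn}\,L .$$
A centered variable $Z$ is $\sigma$-subgaussian if $\mathbb E e^{sZ}\le e^{\sigma^2s^2/2}$ for all real $s$. We use two textbook facts [Lattimore and Szepesvári, 2020, Chapters 5 and 14].

- **Tail bound.** Such a variable satisfies $\mathbb P(|Z|\ge u)\le2e^{-u^2/(2\sigma^2)}$ for $u\ge0$.
- **Pinsker's inequality.** If $0\le Y\le n$, then $|\mathbb E_PY-\mathbb E_QY|\le n\sqrt{\mathrm{KL}(P,Q)/2}$.

### 2.2 Problem Definition

An instance assigns to each arm $a$ a distribution on $\mathbb R^l$ with mean $\mu_a=(\mu_a^{(i)})_{i\in[l]}\in[-1,1]^l$ and 1-subgaussian centered marginals. We call the instance *Gaussian* if these distributions are Gaussian with identity covariance. In round $s$, the algorithm pulls an arm $A_s$ and sees a fresh sample $X_s$ from its distribution. Let $N_a$ be the total number of pulls of arm $a$.

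Let $a^*$ be an arm with lexicographically largest mean. The worst-case regret of an algorithm $\mathcal A$ on objective $i$ is
$$R_n^{(i)}(\mathcal A)=\sup_{\text{instances}}\ \mathbb E\sum_{s=1}^n\big(\mu^{(i)}_{a^*}-\mu^{(i)}_{A_s}\big)\ \le\ 2n .$$
Let $\mathcal R_n$ be the set of vectors $R_n(\mathcal A)$ as $\mathcal A$ ranges over all algorithms. We write $\rho\prec\rho'$ if $\rho\le\rho'$ coordinatewise and $\rho\ne\rho'$.

**Definition 2.1** ([M])**.** An algorithm $\mathcal A$ is *$\lambda$-Pareto optimal* if no $\rho\in\mathcal R_n$ satisfies $\rho\prec R_n(\mathcal A)/\lambda$. A set of such algorithms is *complete* if, for each $\prec$-minimal point $\rho$ of the closure of $\mathcal R_n$, some member satisfies $R_n(\mathcal A)/\lambda\prec\rho$.

## 3 Results

Section 3.1 gives three inequalities satisfied by every regret vector. Section 3.2 recalls the algorithms and proves the main theorem. The proofs of the two lemmas are in the appendix.

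### 3.1 Lower Bounds

Throughout this section, fix an algorithm $\mathcal A$ and put $\rho=R_n(\mathcal A)$.

#### 3.1.1 The Two-Objective Trade-off

**Theorem 3.1.**

*(a) For every $i$, we have $\rho_i\ge\min\big(n/4,\ \sqrt{kn}/8\big)$.*

*(b) If $\rho_1<n/4$, then $\rho_j\ge kn^2/(64\rho_1^2)$ for every $j\ge2$.*

Both parts follow from the next lemma, which says that an algorithm with small regret must pull every tied arm often.

**Lemma 3.2.** *Take a Gaussian instance in which all arms have mean zero on objectives $1,\dots,i$, and let $\mathbb E$ denote expectation under it. Fix an arm $a$. Let $\mathbb E_\Delta$ denote expectation after $\mu_a^{(i)}$ is raised to $\Delta\in(0,1]$, which makes $a$ the only optimal arm. Then, for every arm $b$,*
$$|\mathbb E_\Delta N_b-\mathbb EN_b|\le\frac{n\Delta}{2}\sqrt{\mathbb EN_a}.\tag{1}$$
*If moreover $\mathbb EN_a\le n/2$ and $\rho_i<n/4$, then*
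$$\rho_i\sqrt{\mathbb EN_a}\ge n/8.\tag{2}$$

*Proof of Theorem 3.1.* (a) Suppose $\rho_i<n/4$, and take the Gaussian instance with all means zero. Some arm has $\mathbb EN_a\le n/k\le n/2$, so (2) gives $\rho_i\ge\sqrt{kn}/8$.

(b) By (a), the claimed bound is at most $n$, so we may assume $\rho_j\le n$. Take the Gaussian instance in which arm 1 has mean $1$ on objective $j$, the other arms have mean $-1$ there, and all remaining means are zero. Arm 1 is optimal, so $\rho_j\ge2\sum_{a\ne1}\mathbb EN_a$. Since $2(k-1)\ge k$, some arm has $\mathbb EN_a\le\rho_j/k\le n/2$. Now (2) with $i=1$ gives $\rho_1\sqrt{\rho_j/k}\ge n/8$. □

#### 3.1.2 Lower bound for more than two objectives

**Theorem 3.3.** *If $2\le i<j\le l$, then $\rho_i+\rho_j\ge2n$.*

*Proof.* Take the Gaussian instance with the following means, all others being zero:
$$\begin{array}{c|ccc}
&\text{Objective }1&\text{Objective }i&\text{Objective }j\\\hline
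\text{arm }1&0&1&-1\\
\text{arms }2,\dots,k&0&-1&1
\end{array}$$
Arm 1 is optimal, so $\rho_i\ge2(n-\mathbb EN_1)$. Raising $\mu_2^{(1)}$ to $\Delta$ makes arm 2 optimal, so $\rho_j\ge2\,\mathbb E_\Delta N_1$. Add the two inequalities and let $\Delta\to0$, using (1). □

The lower bounds of [M] now need no further construction.

**Corollary 3.4.** *Let $1\le p<l$, and suppose $\rho_i\le r_i<n/4$ for all $i\le p$. Then, for every $j>p$,*
$$\rho_j\ge\max\left(\frac{\sqrt{kn}}8,\ \frac{k}{128}\sum_{i=1}^p\frac{n^2}{r_i^2}\right).$$

*Proof.* Since $\rho_1<n/4$, the minimum in Theorem 3.1(a) equals $\sqrt{kn}/8$, so every coordinate of $\rho$ is at least this large. For $p=1$, the second bound follows from Theorem 3.1(b). For $p=2$, that bound is at most $n/2+n/2$, while Theorem 3.3 gives $\rho_j\ge2n-\rho_2>n$. For $p\ge3$, the hypothesis contradicts Theorem 3.3. □

This contains Theorems 3.1 and 3.6 of [M], with a wider range of $r_i$ and larger constants.

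### 3.2 Algorithm for multi-level regret minimization

We recall the algorithm $\mathcal A_\varepsilon$ of [M, Algorithms 1 and 2]. It stops as soon as $n$ pulls have been made.

> **Input:** tolerances $\varepsilon_1,\dots,\varepsilon_l>0$. All arms start active.
>
> For each stage $i=1,\dots,l$, and each phase $t=1,\dots,T_i=\lceil\log_2(2/\varepsilon_i)\rceil$:
>
> 1. Pull each active arm $a$ until it has $m_t=\lceil4^{t+1}L\rceil$ pulls in this stage. Let $\hat\mu_{a,t}$ be their average reward on objective $i$.
> 2. Deactivate each $a$ with $\hat\mu_{a,t}+2^{-t}<\max_{b\text{ active}}\hat\mu_{b,t}$.
>
> Spend any remaining rounds on active arms.

A stage with $\varepsilon_i\ge2$ has no phases and leaves the active set unchanged. Call $\varepsilon$ *admissible* if it satisfies the constraints of [M, Proposition 3.8]:
$$n\varepsilon_i\ge B+16L\sum_{h<i}\varepsilon_h^{-2}\quad\text{for all }i\in[l],\text{ with equality for }i=l.\tag{3}$$

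**Theorem 3.5** (Main theorem)**.** *The algorithms $\mathcal A_\varepsilon$ with admissible $\varepsilon$ form a complete set of $\lambda$-Pareto optimal algorithms for $\lambda=2300L\le4600\log(nk)$.*

#### 3.2.1 Analysis of the Algorithm

By Theorem 3.3, an upper bound on two objectives will be enough.

**Proposition 3.6.** *For every $j\in\{2,\dots,l\}$ and $x\ge B/n$, there is an admissible $\varepsilon$ with $\varepsilon_1=x$ such that*
$$R_n^{(1)}(\mathcal A_\varepsilon)\le2nx,\qquad R_n^{(j)}(\mathcal A_\varepsilon)\le4B+176\,kL/x^2 .$$

The proof skips the stages between $1$ and $j$ and uses the following estimate twice.

**Lemma 3.7.** *Suppose $n\varepsilon_i\ge B$. Stage $i$ lasts at most $80kL/\varepsilon_i^2$ rounds. Condition on the history at its start, and fix an active arm $b$ with the largest mean on objective $i$. With probability at least $1-1/n$, arm $b$ survives the stage and*
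$$\sum_s\big(\mu_b^{(i)}-\mu_{A_s}^{(i)}\big)\le\tfrac32n\varepsilon_i,$$
*where the sum runs from the start of the stage to round $n$.*

*Proof of Proposition 3.6.* Put $\varepsilon_1=x$. For $1<i<j$, give $\varepsilon_i$ a common value of at least $2$, so large that (3) holds at these indices and $16L\sum_{1<i<j}\varepsilon_i^{-2}\le B$. Define $\varepsilon_j,\dots,\varepsilon_l$ by equality in (3). Then $\varepsilon$ is admissible, stage $j$ directly follows stage 1, and $n\varepsilon_j\le2B+16L/x^2$.

Apply Lemma 3.7 to stage 1 with $b=a^*$. Failure contributes at most $2n\cdot\frac1n$ to the expected regret, so $R_n^{(1)}\le\frac32nx+2\le2nx$.

On objective $j$, stage 1 costs at most twice its length. If $a^*$ survives that stage, the arm $b$ of stage $j$ satisfies $\mu_b^{(j)}\ge\mu_{a^*}^{(j)}$, so the lemma also bounds the regret of all remaining rounds. The two applications fail with total probability at most $2/n$. Since $4\le n\varepsilon_j/2$ and $k\ge2$,
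$$R_n^{(j)}\le\frac{160kL}{x^2}+\frac32n\varepsilon_j+4\le\frac{160kL}{x^2}+2n\varepsilon_j\le4B+\frac{176kL}{x^2}.\qquad\square$$

*Proof of Theorem 3.5.* Let $\rho$ lie in the closure of $\mathcal R_n$. Theorems 3.1 and 3.3 pass to limits, so they apply to $\rho$. In particular, all coordinates of $\rho$ are positive, and $B\le520L\rho_i$ whenever $\rho_i<n/4$. Hence the regret vector $R$ of the algorithm in Proposition 3.6 satisfies
$$R^{(j)}\le(2080+176)L\rho_j<\lambda\rho_j\qquad\text{if }\ k/x^2\le\rho_j<n/4.\tag{4}$$

**Completeness.** Given $\rho$, choose $j\ge2$ with $\rho_j$ smallest, and apply Proposition 3.6 with
$$x=\max\Big(B/n,\ \sqrt{k/\rho_j}\Big).$$
We check that $R^{(i)}<\lambda\rho_i$ for every $i$. If $\rho_i\ge n/4$, this follows from $R^{(i)}\le2n$. If $\rho_i<n/4$, then Theorem 3.3 forces $i\in\{1,j\}$. The case $i=j$ is (4). In the case $i=1$, Theorem 3.1(b) gives $n\sqrt{k/\rho_j}\le8\rho_1$, so
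$$R^{(1)}\le2\max(B,8\rho_1)\le1040L\rho_1<\lambda\rho_1.$$

**Optimality.** Let $\varepsilon$ be admissible, put $R=R_n(\mathcal A_\varepsilon)$, and suppose that some $\rho\in\mathcal R_n$ satisfies $\rho\le R/\lambda$. Then $\rho_i\le2n/\lambda<n/4$ for all $i$, so Theorem 3.3 forces $l=2$. In that case (3) determines $\varepsilon$ from $x=\varepsilon_1$, so $\mathcal A_\varepsilon$ is the algorithm of Proposition 3.6. Thus $\rho_1\le2nx/\lambda\le nx/8$, and Theorem 3.1(b) gives $\rho_2\ge k/x^2$. Now (4) gives $R^{(2)}<\lambda\rho_2$, a contradiction. □

**Remark 3.8.** Proposition 3.7 of [M] asserts that $R_n^{(i)}\le n\varepsilon_i+B+16L\sum_{h<i}\varepsilon_h^{-2}$ for all $i$. Take $k=2$, $l\ge3$ and all $\varepsilon_i=n^{-1/3}$. Every regret would then be $O(n^{2/3}\log n)$, which contradicts Theorem 3.3. Theorem 3.9 of [M] fails in the same way on the two instances in the proof of Theorem 3.3. The faulty step is the claim that $a^*$ is likely to survive every stage: stage 2 can discard it in favor of an arm that is imperceptibly worse on objective 1. Our proof needs $a^*$ to survive only stage 1.

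## 4 Summary

We have proved the characterization of the regret Pareto front in [M], for the same algorithms and with the factor $k$ removed from the slack. A learner can protect the first objective and one other of its choice, and must accept linear worst-case regret on the rest. This is why two stages of the algorithm suffice to traverse the front. We have not revisited the separate results of [M] on exceedance objectives and linear scalarization, and we leave open whether a different algorithm can make $\lambda$ constant.

## 5 Bibliography

[M] *Multi-Level Regret Minimization for Multi-Armed Bandits.* Manuscript, 29 November 2020.

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Peter Auer and Ronald Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61(1–2):55–65, 2010.

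Alihan Hüyük and Cem Tekin. Lexicographic multiarmed bandit. arXiv:1907.11605, 2019.

Alihan Hüyük and Cem Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110:1233–1266, 2021.

Tor Lattimore. The Pareto regret frontier for bandits. In *Advances in Neural Information Processing Systems 28*, 2015.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Cem Tekin and Eralp Turğay. Multi-objective contextual multi-armed bandit with a dominant objective. *IEEE Transactions on Signal Processing*, 66(14):3799–3813, 2018.

Bo Xue, Yuanyu Wan, Zhichao Lu, and Qingfu Zhang. Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits. arXiv:2511.05802, 2025.

## Appendix

### A.1 Proof of Lemma 3.2

Let $P$ and $P_\Delta$ be the laws of the history under the two instances. The algorithm's action probabilities cancel in the likelihood ratio, leaving
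$$\log\frac{dP}{dP_\Delta}=\sum_{s=1}^n\mathbb I\{A_s=a\}\Big(\frac{\Delta^2}2-\Delta X_s^{(i)}\Big).$$
Thus $\mathrm{KL}(P,P_\Delta)=\Delta^2\,\mathbb EN_a/2$, and Pinsker's inequality gives (1).

In the perturbed instance, each pull of an arm other than $a$ costs $\Delta$ on objective $i$. If $\mathbb EN_a\le n/2$, then (1) gives
$$\rho_i\ge\Delta\,(n-\mathbb E_\Delta N_a)\ge\frac{n\Delta}2\Big(1-\Delta\sqrt{\mathbb EN_a}\Big).$$
Taking $\Delta$ small shows that $\rho_i>0$. If also $\rho_i<n/4$, we may take $\Delta=4\rho_i/n$. The display then yields $\Delta\sqrt{\mathbb EN_a}\ge1/2$, which is (2). □

### A.2 Proof of Lemma 3.7

Drop the index $i$. If $\varepsilon\ge2$, the stage is empty and the claims are immediate. Otherwise $T\ge1$, and
$$2/\varepsilon\le2^T<4/\varepsilon\le n,\qquad m_t\le5\cdot4^tL .$$
The stage therefore lasts at most $km_T\le80kL/\varepsilon^2$ rounds.

Regard the rewards of this stage as drawn in advance, in one independent i.i.d. sequence per active arm. Then $\hat\mu_{a,t}$ is defined for all $t\le T$. Put $g_a=\mu_b-\mu_a\in[0,2]$. The variable $\hat\mu_{b,t}-\hat\mu_{a,t}-g_a$ is $\sqrt{2/m_t}$-subgaussian, so the inequality
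$$|\hat\mu_{b,t}-\hat\mu_{a,t}-g_a|\le2^{-t}\tag{5}$$
fails with probability at most $2e^{-L}=1/(n^2k)$. There are at most $kT\le kn$ pairs $(a,t)$, so (5) holds for all of them with probability at least $1-1/n$.

On this event $\hat\mu_{a,t}\le\hat\mu_{b,t}+2^{-t}$, so $b$ survives every phase. Any survivor $a$ of phase $t$ then has $\hat\mu_{b,t}-\hat\mu_{a,t}\le2^{-t}$, and hence $g_a\le2^{1-t}$. Each pull in phase $t$ thus costs at most $2^{2-t}$, which also holds for $t=1$. The whole stage costs at most
$$\sum_{t=1}^Tkm_t\,2^{2-t}\le20kL\sum_{t=1}^T2^t\le\frac{160kL}{\varepsilon}\le\frac{n\varepsilon}2,$$
where the last step uses $n\varepsilon^2\ge B^2/n\ge320kL$. Every later pull is of a survivor of phase $T$ and costs at most $2^{1-T}\le\varepsilon$. These pulls add at most $n\varepsilon$. □
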